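\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OK}{\mathcal{O}}
\newcommand{\Bin}{\mathcal{B}}
\newcommand{\Mul}{\mathcal{M}}
\newcommand{\bin}{\mathsf{bin}}

\begin{document}

\title{On the eigenvalues of trees of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every integer $q \geq 2$, a number is an adjacency eigenvalue of a finite tree with maximum degree at most $q+1$ if and only if it is an algebraic integer whose conjugates are all real and lie in $(-2\sqrt q,2\sqrt q)$. The same numbers are the zeros of the matching polynomials of graphs with maximum degree at most $q+1$, which gives a converse of the Heilmann--Lieb theorem for individual zeros. The case $q=2$ characterises the eigenvalues of binary trees and identifies the atoms of the limiting spectral distribution of random binary increasing trees. The proof combines a graph construction of Cai, F\"urer and Immerman with a descent in a lattice of algebraic integers.
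\end{abstract}

\maketitle

\section{Introduction}

A basic inverse problem in spectral graph theory is to decide which numbers can occur as eigenvalues in a given class of graphs. Since adjacency matrices are symmetric with integer entries, every such number is a totally real algebraic integer. Hoffman \cite{Hoffman} conjectured that there is no further restriction for the class of all graphs, and this was proved by Estes \cite{Estes}. Salez \cite{Salez} then showed that every totally real algebraic integer is even an eigenvalue of a tree.

\medskip

The problem is closely tied to the spectra of random trees. Bhamidi, Evans and Sen \cite{BES} showed that these converge, in many models, to a distribution with a dense set of atoms. Dadedzi and Wagner \cite{DW} proved a central limit theorem for the multiplicity of a fixed eigenvalue $\alpha$ in random recursive trees and random binary increasing trees. For recursive trees, the theorem of Salez says exactly which $\alpha$ occur. For binary increasing trees, their result assumes that $\alpha$ is an eigenvalue of some binary tree, and they point out \cite[Remark 3.2]{DW} that they know of no explicit description of these numbers.

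\medskip

There is a classical necessary condition. If a tree has maximum degree at most $q+1$, then its eigenvalues, and with them all their conjugates, lie in $(-2\sqrt q,2\sqrt q)$. By the theorem of Heilmann and Lieb \cite{HL}, the same holds for the zeros of the matching polynomial of any graph with this degree bound. For $q=1$, where the trees are paths, the condition is sufficient by Kronecker's theorem \cite{Kronecker}. For larger $q$, the proof in \cite{Salez} does not help, since it clears denominators by attaching as many copies of a branch to one vertex as are needed. To our knowledge, it was not known whether the maximum degree can be bounded by any function of the largest absolute value of a conjugate. For the related question of which numbers are the \emph{largest} eigenvalue of a tree of bounded degree, Dong and Zhang gave a criterion in terms of a recursively generated set, which Dong extended to connected graphs (see \cite{Dong}).

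\medskip

In this paper, we show that the necessary condition is sufficient for every $q \geq 2$ (Theorem~\ref{thm:main}). Thus the eigenvalues of binary trees are precisely the algebraic integers whose conjugates all lie in the real interval $(-2\sqrt2,2\sqrt2)$. More generally, if $\alpha \notin \{0,\pm1\}$ is a totally real algebraic integer and $H$ is the largest absolute value of its conjugates, then the least possible maximum degree of a tree with eigenvalue $\alpha$ is exactly
\[\lfloor H^2/4 \rfloor + 2.\]
In Section~\ref{sec:random}, we use this to determine all atoms of the limiting spectral distribution of random binary increasing trees, and of the expected spectral measure of bond percolation with parameter $0<p<1$ on a regular tree of degree at least $3$.

\medskip

Although the theorem concerns trees, its proof relies on graphs with many cycles. They enter through Godsil's path trees \cite{Godsil}. With the help of the parity gadgets of Cai, F\"urer and Immerman \cite{CFI}, we construct graphs of maximum degree $3$ in which arbitrarily many local modifications have an exactly additive effect on the matching polynomial. This takes the place of the unbounded sums in Salez's proof. The assumption on the conjugates is used afterwards, in a descent that resembles the Euclidean algorithm.

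\section{Preliminaries}

We first fix our terminology and recall the standard facts that will be needed. Graphs are finite and simple unless stated otherwise, eigenvalues are those of the adjacency matrix, and $[m] = \{1,\ldots,m\}$.

\subsection{Eigenvalues and matchings}

A rooted tree is called \emph{$q$-ary} (\emph{binary} if $q=2$) if every vertex has at most $q$ children. Such a tree has maximum degree at most $q+1$. Conversely, a tree with maximum degree at most $q+1$ becomes $q$-ary when it is rooted at a leaf.

The \emph{matching polynomial} of a graph $G$ with $n$ vertices is $\sum_M (-1)^{|M|} x^{n-2|M|}$, where the sum is over all matchings $M$ of $G$. For a forest, it equals the characteristic polynomial.

\begin{thm}[{\cite{HL}, see also \cite{Godsil}}]\label{thm:HL}
If $G$ has maximum degree at most $q+1$, where $q \geq 1$, then all zeros of its matching polynomial are real and lie in $(-2\sqrt q,2\sqrt q)$.
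\end{thm}

\subsection{Algebraic integers}\label{sec:integers}

We write $\A_q$ for the set of algebraic integers $\alpha$ such that all conjugates of $\alpha$, including $\alpha$ itself, are real and lie in $(-2\sqrt q,2\sqrt q)$.

Let $K$ be a totally real number field of degree $d$ with ring of integers $\OK$. Using the $d$ embeddings $\sigma\colon K \to \R$, we regard $K$ as a subring of $\R^d$, where the operations are coordinatewise. Then $\OK$ is a lattice of full rank in $\R^d$. For an integer $\ell \geq 2$, let $K_\ell$ be the product of the completions of $K$ at the finite places $v$ that divide $\ell$, and let
\[\OK_\ell = \{x \in K : |x|_v \leq 1 \text{ for all } v \mid \ell\} = \{x/n : x \in \OK,\ n \in \Z,\ \gcd(n,\ell)=1\}.\]
By the \emph{weak approximation theorem} \cite[Chapter II, (3.4)]{Neukirch}, $K$ is dense in $\R^d \times K_\ell$.

\subsection{Elliptic transformations}\label{sec:elliptic}

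A real M\"obius transformation whose matrix satisfies $\operatorname{tr}^2 < 4\det$ is called \emph{elliptic}. It is conjugate to a rotation of the circle $\R \cup \{\infty\}$. If it has infinite order, then all its forward and backward orbits are dense. For finitely many elliptic transformations, there is a sequence of positive integers $n$ along which their $n$-th powers tend to the identity simultaneously.

\section{The characterisation}

\begin{thm}\label{thm:main}
Let $q \geq 2$ be an integer. For a complex number $\alpha$, the following are equivalent:
\begin{enumerate}
\item $\alpha$ is an eigenvalue of a tree with maximum degree at most $q+1$;
\item $\alpha$ is a zero of the matching polynomial of a graph with maximum degree at most $q+1$;
\item $\alpha \in \A_q$.
\end{enumerate}
\end{thm}

\begin{rem}
By Kronecker's theorem, $\A_1$ consists of the numbers $2\cos(\pi j/n)$ with $0<j<n$, which are the eigenvalues of paths. So the theorem also holds for $q=1$. Since the least integer $q$ with $H<2\sqrt q$ is $\lfloor H^2/4\rfloor+1$, this gives the formula in the introduction.
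\end{rem}

Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{thm:HL}. For the rest of this section, we assume that
\begin{equation}\label{eq:H}
\alpha \in \A_q, \text{ but $\alpha$ is not an eigenvalue of any tree with maximum degree at most $q+1$,} \tag{H}
\end{equation}
and we derive a contradiction. We will associate a set $S$ of numbers with the $q$-ary trees and show in several steps that it is large. Sections~\ref{sec:switches}--\ref{sec:translates} produce large finite configurations in $S$. Sections~\ref{sec:descent} and~\ref{sec:congruence} enlarge one of them to an open set, and Section~\ref{sec:end} concludes the proof.

\subsection{The set of ratios}

Since a single vertex has eigenvalue $0$, we have $\alpha \neq 0$. Set
\[\beta = \alpha^2, \qquad \gamma = 1/\beta, \qquad K = \Q(\beta),\]
and use the notation of Section~\ref{sec:integers}. Then $\beta \in \OK$, and $0<\sigma(\beta)<4q$ for every embedding $\sigma$.

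For a graph $G$ with vertex weights $w(v)$, define
\[Z(G) = \sum_M (-\gamma)^{|M|} \prod_{v \text{ not covered by } M} w(v),\]
where the sum is over all matchings. Weights are equal to $1$ unless specified. If all of them are, then $\alpha^{|G|}Z(G)$ is the value of the matching polynomial at $\alpha$. For every vertex $v$, we have
\begin{equation}\label{eq:rec}
Z(G) = w(v)Z(G-v) - \gamma \sum_{u \sim v} Z(G-v-u).
\end{equation}
For a $q$-ary tree $T$ with root $r$, the ratio $\rho(T) = Z(T-r)/Z(T)$ is defined and non-zero by~\eqref{eq:H}. Let
\[S = \{0\} \cup \{\rho(T) : T \text{ is a $q$-ary tree}\} \subseteq K, \qquad f(x) = \frac{1}{1-\gamma x} = \frac{\beta}{\beta-x}.\]
Here, $0$ stands for the empty tree. If $T$ has branches $T_i$, then~\eqref{eq:rec} gives $1/\rho(T) = 1-\gamma\sum_i \rho(T_i)$. This is the recursion on which \cite{Salez} is based as well. It shows that
\begin{equation}\label{eq:closed}
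x_1,\ldots,x_q \in S \quad \Longrightarrow \quad x_1+\cdots+x_q \neq \beta \ \text{ and } \ f(x_1+\cdots+x_q) \in S.
\end{equation}
As $0 \in S$, the same holds for shorter sums. The final contradiction will be that $\beta$ is a sum of two elements of $S$.

The map $f$ is a bijection of $K \cup \{\infty\}$ with $f(\infty)=0$. The iterates $f^n(0)$ lie in $S$ and are thus never $\infty$, so they are distinct. Hence $S$ and
\[W = \{1-\gamma x : x \in S\}\]
are infinite.

We call a pair $(a,b) \in K^2$ \emph{good} if $b \neq 0$ and $a/b \in S$. This property is preserved under multiplication by a non-zero element of $K$. We call a weighted graph \emph{admissible} if its maximum degree is at most $3$, its weights lie in $W$, and all vertices of degree $3$ have weight $1$. The following lemma is a form of Godsil's path tree theorem \cite{Godsil}. Simulating weights by pendant trees is also a familiar device, see for instance \cite{BGGS}.

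\begin{lem}\label{lem:pathtree}
If $G$ is admissible and $v$ is a vertex of weight $1$ and degree at most $2$, then $(Z(G-v),Z(G))$ is good.
\end{lem}

\begin{proof}
To every vertex with a weight of the form $1-\gamma\rho(T)$, join the root of a copy of $T$, and reset the weight to $1$. This multiplies $Z(G)$ and $Z(G-v)$ by the same non-zero factor, namely the product of the numbers $Z(T)$. It therefore suffices to prove the following for unweighted graphs $G$ with maximum degree at most $q+1$: we have $Z(G) \neq 0$, and $Z(G-v)/Z(G) \in S$ whenever $v$ has degree at most $q$.

We use induction on $|G|$, starting with the empty graph. For any vertex $v$, we have $Z(G) = Z(G-v)(1-\gamma\sum_{u \sim v} x_u)$, where the numbers $x_u = Z(G-v-u)/Z(G-v)$ are ratios of $q$-ary trees by the induction hypothesis. Join the roots of these trees to a new vertex $r$. The resulting tree $T$ has maximum degree at most $q+1$, so $1-\gamma\sum x_u = Z(T)/Z(T-r) \neq 0$ by~\eqref{eq:H}. Thus $Z(G) \neq 0$, and the second assertion follows from~\eqref{eq:closed}.
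\end{proof}

\subsection{Switches}\label{sec:switches}

We now construct a graph that can be attached to $m$ given vertices in two ways, such that the two ways give the same value of $Z$ as soon as one of the $m$ connecting edges is missing. Its weights involve two indeterminates $\eta$ and $t$.

\begin{lem}\label{lem:switch}
For every $m \geq 3$, there is a graph $X$ of maximum degree $3$ with weights in $\{1,\eta,t\}$, in which all vertices of weight $\eta$ or $t$ have degree $2$, and there are distinct vertices $p_1',p_1,\ldots,p_m$ of degree $2$ and weight $1$, such that the following holds. For $J \subseteq [m]$, let $p(J) = \{p_j : j \in J\}$, and let $p'(J)$ be defined in the same way with $p_1'$ in place of $p_1$.
\begin{enumerate}
\item[(a)] If $J \neq [m]$, then $Z(X-p'(J)) = Z(X-p(J))$.
\item[(b)] The polynomial $D = Z(X-p'([m])) - Z(X-p([m])) \in K[\eta,t]$ is not zero.
\item[(c)] For $\eta=0$, the polynomial $Z(X)$ is not zero, and its degree in $t$ is greater than that of $Z(X-p(J))$ for every $J \neq \emptyset$.
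\end{enumerate}
\end{lem}

\begin{proof}
Let $E$ be the group of vectors in $\F_2^m$ with coordinate sum $0$. Let $B$ be the bipartite graph on $E \cup ([m] \times \F_2)$ in which $e \in E$ is adjacent to $(j,e_j)$ for all $j$. This is the gadget of Cai, F\"urer and Immerman \cite{CFI}. We reduce its degrees while keeping its symmetries.

For each $j \in [m]$, choose a chain of subgroups
\[\{0\} = E_{j,0} < E_{j,1} < \cdots < E_{j,m-2} = \{e \in E : e_j=0\},\]
each of index $2$ in the next. The cosets of these subgroups in $E$, ordered by inclusion, form a forest $F_j$. It consists of two complete binary trees with roots $p_{j,b} = \{e \in E : e_j=b\}$, $b \in \F_2$, and its leaves are the singletons $\{e\}$. Take the disjoint union of $F_1,\ldots,F_m$ and of one path $v_{e,1}v_{e,2}\cdots v_{e,m}$ for each $e \in E$. Subdivide every edge once, and give the subdivision vertices weight $\eta$. We call the components obtained so far \emph{clusters}; they correspond to the vertices of $B$. Finally, join $v_{e,j}$ to the leaf $\{e\}$ of $F_j$ for all $e$ and $j$. These edges correspond to the edges of $B$. The leaves of the forests and the vertices $v_{e,1}$ receive weight $t$, and all remaining vertices weight $1$. This defines $X$, and we set $p_j = p_{j,0}$ and $p_1' = p_{1,1}$.

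\medskip

Translation by $e \in E$ is a weight-preserving automorphism of $X$ that maps $p_{j,b}$ to $p_{j,b+e_j}$. If $1 \in J$ and $j \notin J$, then the vector with support $\{1,j\}$ maps $p(J)$ to $p'(J)$. If $1 \notin J$, then the two sets are equal. This proves (a).

\medskip

Now let $\eta=0$. A matching only contributes to $Z$ if it covers all subdivision vertices. In a cluster with $n$ original vertices, this uses up $n-1$ of them. Each original vertex is the one left over in exactly one way: every subdivision vertex must be matched away from it. The vertex that is left over is either uncovered or matched to another cluster. If the root of the cluster has been deleted, then the cluster is matched internally in a unique way. Consequently, for any set $Y$ of roots,
\[Z(X-Y) = \kappa Z(B-Y).\]
Here, $p_{j,b}$ is identified with $(j,b)$, the factor $\kappa$ is a fixed power of $-\gamma$, and the weight of a vertex of $B$ is the sum of the weights of the original vertices in its cluster. So the vertices in $E$ have weight $w_1 = t+m-1$, and the others have weight $w_2 = 2^{m-2}(t+1)-1$. As both are of degree $1$ in $t$, the degree of $Z(B-Y)$ is $|B|-|Y|$. This proves (c).

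\medskip

For $b \in \F_2^m$, let $B_b$ be the subgraph of $B$ induced by $E$ and the vertices $(j,b_j)$. Then
\[Z(B_b) = \sum_{J \subseteq [m]} n_b(J)\, (-\gamma)^{|J|} w_1^{|E|-|J|} w_2^{m-|J|},\]
where $n_b(J)$ counts the injective maps $j \mapsto e^{(j)}$ from $J$ to $E$ with $e^{(j)}_j = b_j$. M\"obius inversion over the set partitions $\mathcal{P}$ of $J$ gives
\[n_b(J) = \sum_{\mathcal{P}} \prod_{C \in \mathcal{P}} (-1)^{|C|-1}(|C|-1)!\ \big|\{e \in E : e_j=b_j \text{ for all } j \in C\}\big|.\]
The last factor is $2^{m-1-|C|}$ if $C \neq [m]$. If $C=[m]$, it is $1$ for $b \in E$ and $0$ otherwise. The graphs $B-p([m])$ and $B-p'([m])$ are the graphs $B_b$ for $b=(1,1,\ldots,1)$ and $b=(0,1,\ldots,1)$, and exactly one of these vectors lies in $E$. Hence
\[D\big|_{\eta=0} = \pm\kappa\,(m-1)!\,\gamma^m w_1^{|E|-m} \neq 0,\]
which proves (b).
\end{proof}

We call $X$ a \emph{switch}. Suppose that $G$ consists of a weighted graph $G'$, a copy of $X$, and edges $p_jv_j$ for $j \in J_0 \subseteq [m]$, where the $v_j$ are distinct vertices of $G'$. Classifying matchings by the connecting edges they use, we obtain
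\begin{equation}\label{eq:expand}
Z(G) = \sum_{J \subseteq J_0} (-\gamma)^{|J|} Z(X-p(J))\, Z(G'-\{v_j : j \in J\}).
\end{equation}
To \emph{flip} the switch is to use $p_1'$ instead of $p_1$. By (a), flipping changes $Z(G)$ by
\begin{equation}\label{eq:flip}
\begin{cases} (-\gamma)^m D\, Z(G'-\{v_1,\ldots,v_m\}) & \text{if } J_0=[m], \\ 0 & \text{otherwise.} \end{cases}
\end{equation}

\subsection{Superposition of switches}\label{sec:superposition}

By~\eqref{eq:flip}, a flip is only felt by matchings that use all $m$ connecting edges of the switch. If two switches have a common neighbour, no matching can do this for both. So the effects of their flips simply add up. We exploit this for many switches at once.

Let $\Mul_k$ be the space of polynomials in $K[y_1,\ldots,y_k]$ that have degree at most $1$ in each variable. A permutation $\pi$ of $[k]$ acts on $\Mul_k$ by substituting $y_{\pi(i)}$ for $y_i$. We call $\psi \in \Mul_k$ \emph{realisable} if there is an admissible graph $G$ with distinct vertices $u_1,\ldots,u_k$ of degree $2$ such that $Z(G)$ becomes $\psi$ when the weight of each $u_i$ is replaced by $1-\gamma y_i$.

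\begin{prop}\label{prop:linear}
Let $\Pi$ be a group of permutations of $[k]$ whose order is a power of $2$, let $\chi\colon \Mul_k \to K$ be a non-zero linear form, and let $N$ be a positive integer. Then there are $\psi,\phi \in \Mul_k$ with $\chi(\phi) \neq 0$ such that
\[\psi + \sum_{\pi \in \Pi} n_\pi\, \pi\phi\]
is realisable for all integers $n_\pi$ with $|n_\pi| \leq N$.
\end{prop}

\begin{proof}
Let $\Gamma = \Pi \times \Gamma'$, where $\Gamma'$ is a $2$-group of order at least $\max(2N,4)$. It acts on $[k]$ through its first factor. Since $\Gamma$ is a $2$-group, it has a chain of subgroups from $\{1\}$ to $\Gamma$, each of index $2$ in the next. Their left cosets form a complete binary tree $T$ with leaves $\{g\}$, $g \in \Gamma$, on which $\Gamma$ acts by left multiplication. Let $T'$ be $T$ without the leaf $\{1\}$.

We have $\rho(T) \neq \rho(T')$. Indeed, the ratios at the deleted leaf are $1$ and $0$ respectively, and every step towards the root applies the same injective map $x \mapsto f(x+x')$ to both, where $x'$ is the ratio of the sibling branch. If the root is given weight $1-\gamma y$, then $Z(T)$ and $Z(T')$ become
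\[h(y) = Z(T)(1-\gamma\rho(T)y) \quad \text{and} \quad \tilde h(y) = Z(T')(1-\gamma\rho(T')y),\]
which are therefore linearly independent. It follows that the products
\[h_I = \prod_{i \in I} \tilde h(y_i) \prod_{i \notin I} h(y_i), \qquad I \subseteq [k],\]
form a basis of $\Mul_k$. Fix $I$ with $\chi(h_I) \neq 0$, and let $m = |\Gamma|-1+|I| \geq 3$.

\medskip

Let $G^*$ be the forest that consists of $k$ copies of $T$, with vertices $(i,c)$ for $i \in [k]$ and $c \in V(T)$, and of an isolated vertex $o_{\{g,g'\}}$ for every pair of distinct elements of $\Gamma$. The root $u_i$ of the $i$-th copy has weight $1-\gamma y_i$, and all other weights are $1$. The group $\Gamma$ acts on the underlying graph by
\[g(i,c) = (g(i),gc), \qquad g\,o_{\{g',g''\}} = o_{\{gg',gg''\}}.\]
Let $v_1,\ldots,v_m$ be a list of the vertices $o_{\{1,g\}}$ with $g \neq 1$ and the leaves $(i,\{1\})$ with $i \in I$. For each $g \in \Gamma$, add a switch $X_g$ and join its vertex $p_j$ to $gv_j$ for all $j \in [m]$. Write $V_g = \{gv_1,\ldots,gv_m\}$, and note that
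\begin{equation}\label{eq:meet}
V_g \cap V_{g'} = \{o_{\{g,g'\}}\} \qquad (g \neq g').
\end{equation}
For $A \subseteq \Gamma$, let $G_A$ be the graph obtained by flipping the switches $X_g$ with $g \in A$. Its maximum degree is $3$. The vertices $u_i$ and the vertices of weight $\eta$ or $t$ have degree $2$.

\medskip

If $g \notin A$, then~\eqref{eq:flip} yields
\[Z(G_{A \cup \{g\}}) - Z(G_A) = (-\gamma)^m D\, Z(G_A-X_g-V_g).\]
By~\eqref{eq:meet}, every switch in $G_A-X_g-V_g$ has lost a connecting edge. So by the second case of~\eqref{eq:flip}, the right side does not depend on $A$. Denote it by $\phi_g$. The action of $\Gamma$ extends to $G_\emptyset$, with $g$ mapping $X_{g'}$ to $X_{gg'}$. It takes $u_i$ to $u_{g(i)}$ and preserves the weights of all other vertices. Thus $\phi_g = g\phi$, where $\phi=\phi_1$, and we arrive at
\begin{equation}\label{eq:additive}
Z(G_A) = Z(G_\emptyset) + \sum_{g \in A} g\phi.
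\end{equation}

It remains to choose $\eta$ and $t$. For $\eta=0$, expand $Z(G_\emptyset-X_1-V_1)$ at all its switches by~\eqref{eq:expand}. By Lemma~\ref{lem:switch}(c), the highest power of $t$ only occurs in the term without connecting edges. Its coefficient is a non-zero constant multiple of $Z(G^*-V_1) = h_I$. Since $\chi(h_I) \neq 0$ and $D \neq 0$, applying $\chi$ to the coefficients of $\phi$ gives a non-zero polynomial $\chi(\phi) \in K[\eta,t]$. As $W$ is infinite, we can choose $\eta,t \in W$ at which it does not vanish.

With these values, all polynomials~\eqref{eq:additive} are realisable. Every $\pi \in \Pi$ is the image of at least $2N$ elements of $\Gamma$, so the statement holds with $\psi = Z(G_\emptyset) + N\sum_{\pi}\pi\phi$.
\end{proof}

\subsection{Translates of finite sets}\label{sec:translates}

We know very little about the polynomial $\phi$ in Proposition~\ref{prop:linear}. The next lemma shows that, for a suitable group, it only matters through the single number $\chi(\phi)$.

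\begin{lem}\label{lem:extract}
There are an integer $k$, a group $\Pi$ of permutations of $[k]$ whose order is a power of $2$, a non-zero linear form $\chi$ on $\Mul_k$ and elements $s_2,\ldots,s_k \in S$ with the following property. For every polynomial $L \in K+Ky$, there is an element $\omega$ of the group algebra $\Q[\Pi]$ such that
\[(\omega\phi)(y,s_2,\ldots,s_k) = \chi(\phi)L(y) \quad \text{for all } \phi \in \Mul_k.\]
\end{lem}

\begin{proof}
Consider first a block of eight variables $x_i,x_i'$, where $i \in \Z/4\Z$. Let $\tau_i$ exchange $x_i$ and $x_i'$, and let $\zeta$ increase all indices by $1$. These permutations generate a group $\Pi_0$ of order $64$. Set $\theta = (1-\tau_1)(1-\tau_2)(1-\tau_3)$. If $\phi$ has degree at most $1$ in each variable, then
\[\theta\phi = (x_1-x_1')(x_2-x_2')(x_3-x_3')\,\phi^*(x_0,x_0')\]
for a polynomial $\phi^*$ with the same property. Write $\phi^*(x,0) = \chi_0(\phi)+\chi_1(\phi)x$. The linear form $\chi_0$ is not zero, since $\chi_0(x_1x_2x_3)=1$. If we substitute $x_i=a_i$ and $x_i'=0$ for all $i$, then $\zeta^j\theta\phi$ takes the value
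\[\chi_0(\phi)\prod_{i \neq j} a_i + \chi_1(\phi)\,a_0a_1a_2a_3.\]
The second term does not depend on $j$. So $(\zeta^j-\zeta^{j'})\theta\phi$ takes the value
\begin{equation}\label{eq:block}
\chi_0(\phi)\cdot a_0a_1a_2a_3\Big(\frac{1}{a_j}-\frac{1}{a_{j'}}\Big).
\end{equation}

Let $r=f(1)$ and $r'=f(r)$. Like $1=f(0)$, these are non-zero elements of $S$. They satisfy $1-1/r=\gamma$ and $1-1/r'=\gamma r$; in particular, $K=\Q(r)$. For $(a_0,a_1,a_2,a_3) = (y,1,r,r')$, the possible factors of $\chi_0(\phi)$ in~\eqref{eq:block} include
\[rr'(1-y) \quad \text{and} \quad \gamma rr'y.\]
For $(a_0,a_1,a_2,a_3) = (1,1,r,r')$, they include
\[\gamma rr' \quad \text{and} \quad \gamma rr' \cdot r.\]

Now take $d$ blocks, so that $k=8d$, with $\Pi=\Pi_0^d$ and $\chi=\chi_0^{\otimes d}$. Use the first substitution in one block and the second in the other $d-1$ blocks. Consider the elements $\omega$ that are products of one element $(\zeta^j-\zeta^{j'})\theta$ for each block. By checking on monomials $\phi$, we see that the required identity can be achieved for the $2d$ polynomials
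\[L = c\,r^i(1-y) \quad \text{and} \quad L = \gamma c\,r^i y \qquad (0 \leq i < d),\]
where $c = \gamma^{d-1}(rr')^d \neq 0$. These span $K+Ky$ over $\Q$.
\end{proof}

\begin{prop}\label{prop:translate}
For every finite set $F \subseteq K^2$, there is a $P \in K^2$ such that all pairs in $P+F$ are good.
\end{prop}

\begin{proof}
Take $\Pi,\chi,s_2,\ldots,s_k$ from Lemma~\ref{lem:extract}. For $(a,b) \in F$, let $\omega_{a,b}$ correspond to $L=b-\gamma ay$. Choose positive integers $n$ and $N$ such that all $n\omega_{a,b}$ have integer coefficients of absolute value at most $N$. By Proposition~\ref{prop:linear}, there are $\psi$ and $\phi$ with $\delta = n\chi(\phi) \neq 0$ such that all polynomials $\psi+n\omega_{a,b}\phi$ are realisable. Write $\psi(y,s_2,\ldots,s_k) = b_0-\gamma a_0y$. Then
\[(\psi+n\omega_{a,b}\phi)(y,s_2,\ldots,s_k) = (b_0+\delta b) - \gamma(a_0+\delta a)y.\]
By~\eqref{eq:rec}, the left side equals $Z(G)-\gamma Z(G-u_1)y$, where $G$ is the realising graph with weights $1,1-\gamma s_2,\ldots,1-\gamma s_k$ at $u_1,\ldots,u_k$. This graph is admissible, so $(a_0+\delta a,b_0+\delta b)$ is good by Lemma~\ref{lem:pathtree}. Take $P=(a_0/\delta,b_0/\delta)$.
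\end{proof}

\subsection{A descent}\label{sec:descent}

We now make use of the arithmetic assumptions on $\beta$. For $j \in \{1,q\}$, let $f_j(x)=f(jx)$. By~\eqref{eq:closed}, this map takes $S$ into itself. Its second iterate is the M\"obius transformation with matrix
\[Q_j = \begin{pmatrix} -j & \beta \\ -j & \beta-j \end{pmatrix}, \qquad \det Q_j = j^2, \qquad \operatorname{tr} Q_j = \beta-2j.\]
These matrices have entries in $\OK$, and we let them act on pairs as on column vectors. Since $|\sigma(\beta)-2q|<2q$, each real matrix $\sigma(Q_q)/q$ is conjugate to a rotation. We can therefore fix a norm on $\R^d \times \R^d$ such that
\[\|Q_qP\| = q\|P\| \quad \text{for all } P.\]
For $P \in K^2$, let $\Lambda(P,R)$ be the set of pairs in $P+\OK^2$ at distance at most $R$ from $P$.

\begin{lem}\label{lem:descent}
There is a constant $C>0$ with the following property: if $P \in K^2$, $R>C$, and all pairs in $\Lambda(P,R)$ are good, then all pairs in $\Lambda(Q_qP,q(R-C))$ are good.
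\end{lem}

\begin{proof}
We use a simple rounding fact. If $x,x_0 \in K$ and $q(x-x_0) \in \OK$, then $qx = x_1+\cdots+x_q$ for some $x_i \in x_0+\OK$ whose distances from $x$ are bounded in terms of $K$ and $q$. To see this, let $x_1=\cdots=x_{q-1}$ be a point of $x_0+\OK$ closest to $x$, and solve for $x_q$.

Let $P=(c_0,a_0)$, and let $(b,e) \in \Lambda(Q_qP,q(R-C))$. Write $(b,e)=Q_q(c,a)$, that is,
\[b = \beta a-qc, \qquad e = b-qa.\]
Then $\|(c,a)-P\| \leq R-C$. The condition $(b,e) \in Q_qP+\OK^2$ gives
\[q(a-a_0) \in \OK \quad \text{and} \quad \beta(a-a_0)-q(c-c_0) \in \OK.\]
By rounding, write $qa = a_1+\cdots+a_q$ with $a_i \in a_0+\OK$ close to $a$. Set
\[c_i = \frac{\beta a_i-b}{q} = c+\frac{\beta(a_i-a)}{q}.\]
Then $q(c_i-c_0) = q(c-c_0)-\beta(a-a_0)+\beta(a_i-a_0) \in \OK$. Rounding again, write $qc_i = c_{i1}+\cdots+c_{iq}$ with $c_{ij} \in c_0+\OK$ close to $c_i$. The pairs $(c_{ij},a_i)$ lie in $P+\OK^2$, and their distance from $(c,a)$ is at most a constant $C$ that depends only on $\beta$, $q$ and the norm. So they belong to $\Lambda(P,R)$ and are good.

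Now $\sum_j c_{ij}/a_i = \beta-b/a_i$, so~\eqref{eq:closed} shows that $b \neq 0$ and $\beta a_i/b \in S$ for all $i$. Next, $\sum_i \beta a_i/b = \beta-\beta e/b$, so~\eqref{eq:closed} shows that $e \neq 0$ and $b/e \in S$.
\end{proof}

\begin{prop}\label{prop:adelic}
There are a non-empty open set $U \subseteq \R^d$, an element $x_0 \in S$ and an integer $\ell \geq 2$ such that $U \cap (x_0+\ell\OK_\ell) \subseteq S$.
\end{prop}

\begin{proof}
The set $\Lambda(0,2C+1)$ is finite. By Proposition~\ref{prop:translate}, there is a $P$ such that all pairs in $\Lambda(P,2C+1)$ are good. Since $q(C+q^n) \geq 2C+q^{n+1}$, Lemma~\ref{lem:descent} shows by induction that all pairs in $\Lambda(Q_q^nP,2C+q^n)$ are good for every $n \geq 0$.

The pairs $Q_q^nP$ have a common denominator, so they lie in finitely many classes modulo $\OK^2$. Moreover, the sequence $q^{-n}Q_q^nP$ is bounded. Pass to a subsequence along which the class is constant and this sequence converges. Let $\mathcal{U}$ be the open ball of radius $\frac12$ around the limit, and let $(a_0,b_0)$ be a representative of the class with $b_0 \neq 0$. Then for infinitely many $n$,
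\begin{equation}\label{eq:ball}
\text{all pairs in } \big((a_0,b_0)+\OK^2\big) \cap q^n\mathcal{U} \text{ are good.}
\end{equation}
Set $x_0=a_0/b_0$, and choose $\ell \geq 2$ with $\ell a_0,\ell b_0 \in \OK$. Let $U$ be the set of all $x \in \R^d$ such that $(xb,b) \in \mathcal{U}$ for some $b \in \R^d$. It is open and non-empty.

Let $x \in U \cap (x_0+\ell\OK_\ell)$. Then $xb_0-a_0 \in \OK_\ell$, so $j(xb_0-a_0) \in \OK$ for some integer $j \equiv 1 \pmod \ell$. It follows that $(xb,b) \in (a_0,b_0)+\OK^2$ for all $b$ in
\[jb_0+\{b' \in \OK : xb' \in \OK\},\]
which is a translate of a lattice of full rank. On the other hand, the set of all $b$ with $(xb,b) \in q^n\mathcal{U}$ is a fixed non-empty open set dilated by $q^n$. For large $n$, the two sets intersect. So $x \in S$ by~\eqref{eq:ball}.

Finally, $U \cap (x_0+\ell\OK_\ell)$ is non-empty by weak approximation. Replacing $x_0$ by one of its elements, we may assume that $x_0 \in S$.
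\end{proof}

\subsection{Removing the congruence condition}\label{sec:congruence}

\begin{prop}\label{prop:open}
There is a non-empty open set $\Omega \subseteq \R^d$ such that $K \cap \Omega \subseteq S$.
\end{prop}

\begin{proof}
Take $U$, $x_0$ and $\ell$ from Proposition~\ref{prop:adelic}, and let $\overline S$ be the closure of $S$ in $K_\ell$. The matrix $Q_1$ belongs to $\mathrm{SL}_2(\OK)$, so it has finite order modulo every power of $\ell$. Hence $Q_1^{n!}$ tends to the identity over $K_\ell$.

For $x,x' \in S$, the numbers $f^{2\cdot n!}(x+x')$ lie in $S$ and tend to $x+x'$. Thus $\overline S$ is closed under addition. It is even a group, because $(\ell^n-1)x \to -x$. Furthermore, the numbers $f^{2\cdot n!-2}(0) \in S$ tend to the image of $0$ under $Q_1^{-1}$, which is $\beta$. So $\beta-x_0 \in \overline S$, and there is an $s \in S$ with
\[\beta-s \in x_0+\ell\OK_\ell.\]
If $z \in (\beta-s-U) \cap \ell\OK_\ell$, then $x=\beta-s-z$ lies in $S$ by Proposition~\ref{prop:adelic}, and therefore $\beta/z = f(x+s) \in S$. Let $U'$ be the set of all $\beta/z$, where $z \in \beta-s-U$ has no zero coordinate. This set is open and non-empty, and we have shown that
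\[u \in K \cap U' \text{ and } |u|_v \geq |\beta/\ell|_v \text{ for all } v \mid \ell \quad \Longrightarrow \quad u \in S.\]

Now let $x$ be any element of $K \cap (U'+U')$. By weak approximation, there is a $u \in K \cap U' \cap (x-U')$ with $|u|_v > \max(|x|_v,|\beta/\ell|_v)$ for all $v \mid \ell$. Then $u$ and $x-u$ both lie in $S$, so $f(x) \in S$. We can thus take $\Omega$ to be the image under $f$ of a non-empty open subset of $U'+U'$ on which no coordinate of $f$ has a pole.
\end{proof}

\subsection{Completion of the proof}\label{sec:end}

We show that $S$ is dense in $\R^d$. Density arguments with the map $f_q$ on a single real line also occur in \cite{BGGS}; here all conjugates have to be handled at once.

In every coordinate, $f_q(x) = \beta/(\beta-qx)$ is elliptic, since $\sigma(\beta)^2<4q\sigma(\beta)$. It also has infinite order in every coordinate. Otherwise $f_q^n$ would be the identity over $K$ for some $n \geq 1$, and $f_q^{n-1}(0) \in S$ would equal $f_q^{-1}(0)=\infty$.

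Let $\mathcal{C}$ be the closure of $S$ in $\R^d$. If $x$ is the arithmetic mean of $q$ elements of $S$, then $f_q^n(x) \in S$ for all $n \geq 1$ by~\eqref{eq:closed}. By Section~\ref{sec:elliptic}, these points accumulate at $x$. So the closed set $\mathcal{C}$ contains the mean of any $q$ of its points, which implies that it is convex.

We may assume that the set $\Omega$ in Proposition~\ref{prop:open} is a product of open intervals $\Omega_\sigma$. Fix $\sigma$. The backward orbit of $\infty$ in this coordinate is dense, so $\infty \in f_q^n(\Omega_\sigma)$ for some $n \geq 1$. Since $f_q^n(K \cap \Omega) \subseteq S$ and $K$ is dense in $\R^d$, the set $\mathcal{C}$ contains every point of $\prod_{\sigma'} f_q^n(\Omega_{\sigma'})$ whose coordinates are finite. In particular, it contains two opposite rays of a line parallel to the $\sigma$-axis, and hence the whole line. A closed convex set that contains a line is invariant under translations along it. As $\sigma$ was arbitrary, $\mathcal{C}=\R^d$.

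Consequently, there is an $s \in S$ in the open set $\beta-\Omega$. Then $\beta-s \in K \cap \Omega \subseteq S$, so $\beta$ is a sum of two elements of $S$. This contradicts~\eqref{eq:closed}. Hence~\eqref{eq:H} is impossible, and Theorem~\ref{thm:main} is proved. \qed

\section{Multiplicities and random trees}\label{sec:random}

\subsection{Prescribing several eigenvalues}

We use the forcing subtrees of \cite[Section 3.1]{DW}. For $\alpha \in \A_q$, take a $q$-ary tree with eigenvalue $\alpha$, and let $T_\alpha$ be obtained by joining two copies of it to a new root. An eigenvector on one copy and its negative on the other give an eigenvector of $T_\alpha$ that vanishes at the root. It extends by zeros to any rooted tree that contains $T_\alpha$ as a \emph{fringe subtree}, that is, as the subtree formed by a vertex and all its descendants. Distinct occurrences are disjoint, so the multiplicity $N_\alpha(T)$ of $\alpha$ in a tree $T$ is at least their number.

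\begin{cor}
Let $q \geq 2$. A monic polynomial with integer coefficients divides the characteristic polynomial of some tree with maximum degree at most $q+1$ if and only if all its zeros are real and lie in $(-2\sqrt q,2\sqrt q)$.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:HL}. Conversely, take one copy of $T_\alpha$ for each zero $\alpha$, counted with multiplicity, and identify their roots with distinct leaves of a binary tree.
\end{proof}

\subsection{Binary increasing trees and percolation}

Let $\Bin_n$ be a random binary increasing tree with $n$ vertices, or equivalently a random binary search tree. The limit $\mu_{\bin,\alpha} = \lim_{n\to\infty} \Ex(N_\alpha(\Bin_n))/n$ exists for every $\alpha$ by \cite[Section 3]{DW}.

The empirical spectral distribution of $\Bin_n$ converges to a deterministic limit \cite{BES}. Since the degrees are bounded, this limit is the expected spectral measure at the root of the local limit of $\Bin_n$ (see \cite{Aldous,BES}), which is a unimodular random tree. We also need a result of Salez \cite[Theorem 2]{SalezAtoms}: if $\alpha$ is an atom of the expected spectral measure of a unimodular random tree, then with positive probability this tree has a finite subtree with eigenvalue $\alpha$.

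\begin{cor}
For a real number $\alpha$, the following are equivalent:
\begin{enumerate}
\item $\alpha$ is an algebraic integer whose conjugates are all real and lie in $(-2\sqrt2,2\sqrt2)$;
\item $\mu_{\bin,\alpha}>0$;
\item $\alpha$ is an atom of the limiting spectral distribution of $\Bin_n$.
\end{enumerate}
\end{cor}

\begin{proof}
If (1) holds, then $T_\alpha$ can be chosen to be binary by Theorem~\ref{thm:main}. Its expected number of occurrences as a fringe subtree of $\Bin_n$ is asymptotic to a positive multiple of $n$ by \cite[Proposition 3.6]{DW}, which gives (2). The portmanteau theorem for the closed set $\{\alpha\}$ shows that (2) implies (3). If (3) holds, then $\alpha$ is an eigenvalue of a finite tree with maximum degree at most $3$ by Salez's result, which gives (1).
\end{proof}

In particular, the central limit theorem for $N_\alpha(\Bin_n)$ in \cite[Theorem 3.1]{DW} applies precisely to the numbers in $\A_2$. For all other $\alpha$, the multiplicity is identically zero.

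\begin{cor}
Let $q \geq 2$ and $0<p<1$. Consider the cluster of the root in bond percolation with parameter $p$ on the infinite $(q+1)$-regular tree. The set of atoms of its expected spectral measure at the root is $\A_q$.
\end{cor}

\begin{proof}
The cluster is unimodular, so every atom lies in $\A_q$ by Salez's result and Theorem~\ref{thm:HL}. Conversely, let $\alpha \in \A_q$. Take a tree with eigenvalue $\alpha$ from Theorem~\ref{thm:main}, and root it at a vertex where a corresponding eigenvector does not vanish. The cluster is isomorphic to this rooted tree with positive probability.
\end{proof}

\section{Other questions}

Our proof is indirect and gives no useful bound on the size of a tree with a prescribed eigenvalue and the least possible maximum degree. Small cases can be found by hand. For $\alpha=\sqrt7$, we have $f(x)=7/(7-x)$, and a path with two vertices has ratio $\frac76$. Repeatedly joining two equal branches gives the ratios
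\[\frac76,\ \frac32,\ \frac74,\ 2,\ \frac73,\ 3,\ 7.\]
Since the last one is $\beta$, adding one more vertex above the root yields a binary tree with eigenvalue $\sqrt7$. It has $192$ vertices. General bounds on the size would be of interest, as they would translate into explicit lower bounds for the constants $\mu_{\bin,\alpha}$.

\medskip

We have also left open the corresponding problem for Laplacian eigenvalues. The descent in Section~\ref{sec:descent} needs a matrix that acts as a multiple of a rotation for every conjugate. Its Laplacian analogue only does so for conjugates between $(\sqrt q-1)^2$ and $(\sqrt q+1)^2$, whereas trees of bounded degree have positive Laplacian eigenvalues arbitrarily close to $0$.

\end{document}
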